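# A short proof of Ingster's minimax detection theorems for $l_q^n$-balls with $l_p^n$-balls removed

Claude

*Autonomous unpublished manuscript*

*Key words:* minimax hypothesis testing, least favorable priors, stochastic ordering, infinitely divisible distributions.

**Abstract.** A Gaussian vector with unit covariance matrix and mean $v\in R^n$ is observed. We test $v=0$ against $\|v\|_p\ge R_1,\ \|v\|_q\le R_2$, where $0<p<\infty$ and $0<q\le\infty$. Ingster (1998) found the sharp asymptotics of the minimax second kind error by reduction to a Bayesian problem with a three-point product prior. We give a short proof of this reduction, taking as known only the earlier limit theorems for the Bayesian problem. No limit law is derived under individual alternatives: one comparison argument covers the Gaussian and the infinitely divisible cases.

Two qualifications are added to the printed statements, and examples show that they cannot be dropped. The lower bounds exclude certain sequences with a bounded non-integer expected number of signals. The explicit likelihood ratio tests are asserted only when the limiting error is nontrivial. The degenerate case keeps its original assumptions.

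## 1 Introduction

### 1.1 Setting

Let $x\sim P_v=N(v,I_n)$ and fix $\alpha\in(0,1)$, $p\in(0,\infty)$, $q\in(0,\infty]$. The null hypothesis is $v=0$, and the alternative is
$$V_n=\{v\in R^n:\ \|v\|_p\ge R_1,\ \|v\|_q\le R_2\}.$$
The positive radii depend on $n$. We suppose that $V_n$ is nonempty, that is, $R_1\le R_2$ if $p>q$, and $R_1n^{-1/p}\le R_2n^{-1/q}$ if $p\le q$. Put
$$\beta_n(\psi,V_n)=\sup_{v\in V_n}E_v(1-\psi),\qquad \beta_n(\alpha)=\inf_{E_0\psi\le\alpha}\beta_n(\psi,V_n).$$

Limits are taken as $n\to\infty$, and the index $n$ is often omitted. We write $\varphi$, $\Phi$ and $t_\alpha$ for the standard normal density, distribution function and $(1-\alpha)$-quantile. For a scalar $\theta$, the symbols $P_\theta,E_\theta$ refer to $N(\theta,1)$.

### 1.2 Discussion

The relevant priors are the $n$-fold products of
$$\pi=(1-h)\delta_0+\tfrac h2(\delta_b+\delta_{-b}),\qquad b>0,\quad 0<h\le1 .$$
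Throughout, $k=nh$. The *extreme pair* $(b,h)$ minimizes $h\sinh(b^2/2)$ subject to
$$k^{1/p}b=R_1,\qquad k^{1/q}b\le R_2 .$$
The admissible $b$ form a closed interval $J$, on which we minimize $b^{-p}\sinh(b^2/2)$. The logarithmic derivative of this function is $(r(b)-p)/b$, where $r(b)=b^2\coth(b^2/2)$ increases from $2$ to $\infty$. Hence $b$ is the point of $J$ nearest to $b_p$, where $r(b_p)=p$ if $p>2$, and $b_p=0$ otherwise. This is the pair found by Suslina (1996) and used by Ingster (1998), cited below as [I].

Ingster (1997) solved the testing problem for the simple alternative generated by such a prior. The task of [I] was to pass from this mixture to all of $V_n$. There, bounded $b$ is handled by the theory of Ingster (1993, 1996). For unbounded $b$, the large coordinates of $v$ are counted and removed, and the limit law of the test statistic under $P_v$ is determined. In the infinitely divisible case this requires extracting a limiting Lévy spectrum, controlling the drift, excluding a Gaussian component and comparing Lévy densities. Four extremal lemmas support the argument.

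The subject is also treated by Ingster and Suslina (2003, Chapter 8). We have not checked that text, and our comparison is with [I], the closest proof known to us.

We compare the power under $P_v$ directly with the Bayesian power. The rejection region is smoothed by a Cauchy kernel. Small shifts change this kernel by a small *relative* amount, so the errors in a Lindeberg-type interpolation become factors $1+o(1)$ in nonnegative terms. What remains is a deterministic inequality, which follows from two elementary lemmas. The second lemma also settles the upper bounds in the degenerate case. The lower bounds are proved directly, without the theorem on exactly sparse alternatives used in [I].

Several ingredients are borrowed. The inequality of Lemma 5.1 goes back to Ingster (1993) and Suslina (1996), and Lemma 3.1 is essentially in Ingster (1997); both are proved here. The minorant $As^p-Bs^q$ in Lemma 6.1 is the Lagrange multiplier device of [I, Section 8]. The Hellinger criterion (see Cai and Wu, 2014, and Ditzhaus and Janssen, 2017), block priors and truncated second moments are standard. Inequality (4.3) is a form of Peetre's inequality.

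## 2 Main results

Let $P_\pi$ be the mixture generated by the product prior. Let $\beta_n^*=\beta_n^*(b,h)$ be the least second kind error against $P_\pi$ at level $\alpha$. The log-likelihood ratio is
$$l_n=\sum_i w(x_i),\qquad w=\log(1+z),\qquad z(x)=h\,(e^{-b^2/2}\cosh bx-1).$$
Put
$$T=\frac b2+\frac{\log(2/h)}b,\qquad c_n=2n\Phi(-T),\qquad \lambda_n=k\Phi(b-T).$$
Set $\tau=\lim T/b\in[1/2,\infty]$ if $b\to\infty$ and $h\to0$. Set $\tau=\infty$ if $b=O(1)$ or $h\asymp1$. All assertions can be checked along subsequences, so we assume that the limits we need exist.

The statements (B1)–(B3) below are Theorems 1–3 of Ingster (1997). They concern only $P_0$ and $P_\pi$, and the pairs $(b,h)$ in them need not be extreme. Elsewhere $(b,h)$ is the extreme pair.

For $\tau>1$ we use the tests
$$\psi_n=\mathbf 1\{l_n>t_n\ \text{ or }\ \max_i|x_i|>H_n\},\tag{2.1}$$
where $n\Phi(-H_n)\to0$ and $H_n=O(\sqrt{\log n})$; for instance, $H_n=\sqrt{2\log n}$. Let $\tilde l_n$ be the statistic built from the radii $R_1(1-b^{-3})$ and $R_2$. It replaces $l_n$ in [I] when $\tau\le3$, and we treat both versions.

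The lower bounds for $\tau>1$ use the condition
$$\tau=\infty,\quad\text{or}\quad k\to\infty,\quad\text{or}\quad k\text{ is an integer}.\tag{2.2}$$

### 2.1 Gaussian case: $\tau\in[2,\infty]$

Define $u_n>0$ by
$$u_n^2=2nh^2\sinh^2(b^2/2)\ \ (\tau>2),\qquad u_n^2=\tfrac12nh^2e^{b^2}\Phi(T-2b)\ \ (\tau=2).$$

**(B1)** One has $\beta_n^*=\Phi(t_\alpha-u_n)+o(1)$. If $u_n\to u\in(0,\infty)$, then $l_n$ converges in law to $\zeta^0\sim N(-u^2/2,u^2)$ under $P_0$, and to $\zeta^1\sim N(u^2/2,u^2)$ under $P_\pi$.

**Theorem 1.** *Let $\tau\ge2$.*

1. *Under (2.2), $\beta_n(\alpha)\ge\Phi(t_\alpha-u_n)+o(1)$.*
2. *Always $\beta_n(\alpha)\le\Phi(t_\alpha-u_n)+o(1)$. If $u_n\asymp1$, the tests (2.1) with $t_n=t_\alpha u_n-u_n^2/2$ have level $\alpha+o(1)$ and attain this bound. For $\tau<\infty$ they do so with $\tilde l_n$ as well.*

### 2.2 Infinitely divisible case: $\tau\in(1,2)$

Let $c_n\to c$. For $c\in(0,\infty)$ define $\zeta^0,\zeta^1$ by
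$$\log Ee^{iy\zeta^0}=c\tau\int_0^\infty\frac{(1+s)^{iy}-1-iys}{s^{\tau+1}}\,ds,\qquad P(\zeta^1\in dt)=e^tP(\zeta^0\in dt).$$
Thus $\zeta^0$ has the Lévy spectral function $-c(e^t-1)^{-\tau}$, $t>0$. The variable $\zeta^1$ adds an independent nonnegative summand with spectral function $-\frac{c\tau}{\tau-1}(e^t-1)^{1-\tau}$. (The factor $\tau$ is missing in [I, (2.22)].) Both laws are continuous. In both cases 2.1 and 2.2, let $t^0$ be the $(1-\alpha)$-quantile of $\zeta^0$.

**(B2)** If $c=0$, then $\beta_n^*\to1-\alpha$. If $c=\infty$, then $\beta_n^*\to0$. Otherwise $l_n$ converges in law to $\zeta^0$ under $P_0$ and to $\zeta^1$ under $P_\pi$, and $\beta_n^*\to P(\zeta^1\le t^0)$.

**Theorem 2.** *Let $1<\tau<2$.*

1. *Under (2.2), $\beta_n(\alpha)\ge\beta_n^*+o(1)$.*
2. *Always $\beta_n(\alpha)\le\beta_n^*+o(1)$. If $0<c<\infty$, the tests (2.1) with $t_n=t^0$, based on $l_n$ or on $\tilde l_n$, have level $\alpha+o(1)$ and attain this bound.*

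### 2.3 Degenerate case: $\tau\in[1/2,1]$

Define $H_{n,\alpha}=\sqrt{2\log n}+o(1)$ by $(1-2\Phi(-H_{n,\alpha}))^n=1-\alpha$. The test $\psi_n^{\max}=\mathbf 1\{\max_i|x_i|>H_{n,\alpha}\}$ has level $\alpha$. Put
$$\gamma_n=e^{-\lambda_n}\ \text{ if }k\to\infty,\qquad \gamma_n=\Phi(\sqrt{2\log n}-b)^k\ \text{ if }k=O(1).$$

**(B3)** If $\tau=1$ and $k\to\infty$, then $\beta_n^*=(1-\alpha)\gamma_n+o(1)$.

This fact only identifies the next bound with the Bayesian error; the proof does not use it.

**Theorem 3.**

1. *Let $\tau=1$, and let $k$ be an integer or $k/\log n\to\infty$. Then $\beta_n(\alpha)\ge(1-\alpha)\gamma_n+o(1)$.*
2. *Let $\tau=1$. Then $\beta_n(\psi_n^{\max},V_n)\le(1-\alpha)\gamma_n+o(1)$.*
3. *One has $\beta_n(\psi_n^{\max},V_n)\to0$ in each of the cases: (i) $\tau<1$; (ii) $\tau=1$ and $\lambda_n\to\infty$; (iii) $1<\tau<\infty$ and $c_n\to\infty$.*

**Remark 2.1.** These are Theorems 1–3 of [I], with two qualifications. The proofs in [I] begin by assuming $u_n\asymp1$ or $c_n\asymp1$, and in that range neither qualification restricts anything. Outside it, the unqualified statements are false.

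(a) Condition (2.2) can fail only when $u_n\to0$ or $c_n\to0$, by (3.3) and (3.4) below. To see that it cannot be dropped, fix $\tau\in(1,\infty)$ and take
$$p=2q,\quad k=3/2,\quad b^2=\frac{2\log n}{2\tau-1},\quad R_1=k^{1/p}b,\quad R_2=k^{1/q}b .$$
Then $\beta_n^*\to1-\alpha$. For $v\in V_n$, the numbers $|v_i/b|^q$ have sum at most $3/2$ and sum of squares at least $3/2$. Their maximum $M$ satisfies $M\ge1$ and $M^2+(3/2-M)^2\ge3/2$, so $M>1.18$. If $q$ is so small that $1.18^{2/q}>2\tau-1$, then $\psi_n^{\max}$ is consistent and $\beta_n(\alpha)\to0$.

(b) The threshold in Theorem 1 need not give level $\alpha$ when $u_n\to\infty$. For $h=1$, $b=2$, one has $l_n\ge-2n$ and $t_n\sim-n\sinh^22$, so the test always rejects. Section 4.2 obtains the upper bound for infinite limits from the tests for a shrunken alternative.

## 3 Proof of the lower bounds

### 3.1 Elementary facts

*Monotonicity.* Under $P_\theta$ the variable $|x|$ increases stochastically with $|\theta|$. Hence a test that is nondecreasing in each $|x_i|$ has power nondecreasing in each $|v_i|$.

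*Gaussian tails.* The function $\mu(t)=\varphi(t)/\Phi(-t)$ satisfies $t_+<\mu(t)\le t_++1$. Therefore
$$\Phi(-t+\delta/b)=e^{O(\delta)}\Phi(-t)\qquad\text{if } b\to\infty,\ t\le Cb,\ \delta=O(1).\tag{3.1}$$

*Stability.* Suppose $b'\sim b$, $b'^2-b^2\to0$ and $h'\sim h$. Then $(b',h')$ has the same $\tau$ as $(b,h)$, and the same limit of $u_n$ (if $\tau\ge2$) or $c_n$ (if $1<\tau<2$). This is immediate for $\tau>2$. Otherwise $b'-b$ and $T'-T$ are $o(1/b)$, and (3.1) applies.

*The extreme pair.* Let $b\to\infty$ and $h\to0$, as happens whenever $\tau<\infty$. Then $b$ is the left end of $J$ and $h<1$. Consequently
$$q<p,\qquad kb^p=R_1^p,\qquad kb^q=R_2^q,\qquad k\ge1,\tag{3.2}$$
the last because $R_1\le R_2$. From $\log(1/h)\le\log n$ we get
$$\limsup\frac{b^2}{2\log n}\le\frac1{2\tau-1}.\tag{3.3}$$
This also holds, with right side $0$, whenever $\tau=\infty$ and $u_n=O(1)$: in the remaining cases $b$ is bounded.

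*Hellinger criterion.* For any pair put $D_n=nE_0\min(z^2,|z|)$. The Hellinger affinity of $P_0$ and $P_\pi$ is $(1-\frac12E_0(\sqrt{1+z}-1)^2)^n$, and $(\sqrt{1+z}-1)^2\asymp\min(z^2,|z|)$. Hence $\beta_n^*\to0$ if $D_n\to\infty$, and $\beta_n^*\to1-\alpha$ if $D_n\to0$. For $0<\delta<1$,
$$D_n\le nE_0|z|^{1+\delta}\le4k^{1+\delta}\big(e^{(1+\delta)b^2/2}/n\big)^\delta .$$
Taking $\delta$ small gives
$$k\le n^{o(1)},\quad\limsup\frac{b^2}{2\log n}<1\quad\Longrightarrow\quad\beta_n^*\to1-\alpha.\tag{3.4}$$

*Rounding.* Put $j=\lfloor k\rfloor$ if $p>q$ and $k\ge1$, and $j=\lceil k\rceil$ otherwise. Put $b'=b(k/j)^{1/p}\le2^{1/p}b$. A vector with $j$ coordinates $\pm b'$ and all others zero has $l_p$-norm $R_1$ and $l_q$-norm $j^{1/q-1/p}R_1\le R_2$. So it lies in $V_n$.

### 3.2 The case $\tau>1$

We may assume that $u_n$, respectively $c_n$, is bounded, since otherwise $\beta_n^*\to0$.

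Let $\bar P_d$ be the uniform mixture over vectors with $d$ coordinates $\pm b'$ and all others zero. The level $\alpha$ Neyman–Pearson test against $\bar P_j$ has second kind error at most $\beta_n(\alpha)$. Its statistic is proportional to $\sum_{|S|=j}\prod_{i\in S}\cosh b'x_i$, which increases in each $|x_i|$. By monotonicity, its error against $\bar P_d$ is at most $\beta_n(\alpha)$ for every $d\ge j$.

Take $h'=\min\{1,(j+j^{2/3}+\log n)/n\}$. The Bayesian alternative for $(b',h')$ is the average of $\bar P_K$ over $K\sim\mathrm{Bin}(n,h')$. By Chebyshev's inequality $P(K<j)\to0$. Thus
$$\beta_n(\alpha)\ge\beta_n^*(b',h')-o(1).$$

If $k\ge\log^2n$, then $h'\sim h$, $b'/b=1+O(1/k)$ and $b^2=O(\log n)$. Stability gives $\beta_n^*(b',h')=\beta_n^*(b,h)+o(1)$.

If $k<\log^2n$, then (2.2) and (3.3) give $\limsup b'^2/(2\log n)<1$. By (3.4), $\beta_n^*(b',h')$ tends to $1-\alpha$, the largest possible value. This proves part 1 of Theorems 1 and 2.

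### 3.3 The case $\tau=1$

Write $H=H_{n,\alpha}$, $a_n=2n\Phi(-H)\to-\log(1-\alpha)$ and $\Lambda_n=k\Phi(b-H)$.

**Lemma 3.1.** *Let $\tau<\infty$. If $\lambda_n\to\infty$, then $\Lambda_n\to\infty$. If $\tau=1$ and $\lambda_n=O(1)$, then $H\sim b$ and $\Lambda_n=\lambda_n+o(1)$.*

The proof is in Section 8. For $\tau=1$ the lemma yields
$$\Phi(H-b)^k=(1-\Lambda_n/k)^k=\gamma_n+o(1).\tag{3.5}$$

We may assume $\lambda_n=O(1)$, since otherwise $\gamma_n\to0$. The assumption on $k$ gives $j\sim k$ and $b'-b=o(1/b)$. By (3.1), $\Lambda'=j\Phi(b'-H)\sim\Lambda_n$, and so $\Phi(H-b')^j=\gamma_n+o(1)$.

Choose $j$ disjoint blocks of $N=\lfloor n/j\rfloor$ coordinates. In each block, independently, put $b'$ at a uniformly chosen position. This prior is supported on $V_n$, and its likelihood ratio is at least
$$W=\prod_{\text{blocks }S}\frac1N\sum_{i\in S}e^{b'x_i-b'^2/2}\,\mathbf 1\{x_i\le H\}.$$
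Under $P_0$ the factors are independent, with mean $\Phi(H-b')$ and variance at most $\sigma^2=N^{-1}e^{b'^2}\Phi(H-2b')$. The identity $e^{b'^2}\varphi(2b'-H)\varphi(H)=\varphi(H-b')^2$ and the relation $H\sim b'$ give
$$j\sigma^2\sim\frac{2\Lambda'^2}{a_n}\cdot\frac{\mu(H-b')^2}{\mu(H)\,\mu(2b'-H)}\to0 .$$
Hence $\mathrm{Var}_0W\le(1+\sigma^2)^j-1\to0$. Uniformly over tests of level $\alpha$,
$$\beta_n(\psi,V_n)\ge E_0W(1-\psi)\ge(1-\alpha)\gamma_n-o(1).$$
This proves part 1 of Theorem 3.

## 4 General scheme of the upper bounds for $\tau>1$

Call the problem *critical* if $u_n$ (for $\tau\ge2$) or $c_n$ (for $1<\tau<2$) has a limit in $(0,\infty)$. Then $\beta_n^*$ has a positive limit, so $D_n=O(1)$. Also $t_n\to t^0$, so the tests (2.1) have level $\alpha+o(1)$. Multiplication by $1-o(1)$ makes the level at most $\alpha$.

### 4.1 Comparison with the Bayesian alternative

Consider a critical problem and any sequence $v\in V_n$. If $\max|v_i|>2H_n$, the second kind error of (2.1) is at most $\Phi(-H_n)\to0$. So assume $\max|v_i|\le2H_n$. Put
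$$(Q,L)=\begin{cases}(2H_n,\ 4H_n),&\tau=\infty,\\ (b+1,\ b+\sqrt b),&\tau<\infty,\end{cases}\qquad y_i=\min(|v_i|,Q).$$
In both cases $b\le Q$ for large $n$. By monotonicity it suffices to prove
$$\liminf P_y(l_n>t_n)\ge P(\zeta^1>t^0).\tag{4.1}$$

The summands of $l_n$ are uniformly small:
$$\sup_{|x|\le L}|z(x)|\to0,\qquad\sup_{0\le\theta\le Q}E_\theta w^2\to0.\tag{4.2}$$
For $\tau<\infty$ the first relation follows from $|z|\le h+2e^{b(L-T)}$. For $\tau=\infty$ it follows from $|z|\le hb^2(1+L^2)e^{bL}$, because $hb^2=O(n^{-1/2})$ and $bL=o(\log n)$ by (3.3). Since $|w'|\le b$, we then have $E_\theta w^2\le o(1)+2b^2E_0(|x|-L+Q)_+^2\to0$.

Fix $\varepsilon>0$, and let $f$ be the Cauchy distribution function with centre $t^0+\sqrt\varepsilon$ and scale $\varepsilon$. The function $\sqrt{1+t^2}$ is $1$-Lipschitz and at least $1$. It follows that $F=f$ satisfies, for all real $t,d$,
$$0<F'\le1/\varepsilon,\qquad(1+|d|/\varepsilon)^{-2}\le\frac{F'(t+d)}{F'(t)}\le(1+|d|/\varepsilon)^2 .\tag{4.3}$$
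Every mixture $F$ of translates of $f$ inherits (4.3).

For $t,\theta\ge0$ put $G_t(\theta)=P_\theta(|x|>t)-P_0(|x|>t)\ge0$. For a smooth even function $g$ increasing on $[0,\infty)$, write
$$\Delta g(\theta)=E_\theta g-E_0g=\int_0^\infty g'(t)\,G_t(\theta)\,dt.\tag{4.4}$$

**Lemma 4.1.** *There is a mixture $F$ of translates of $f$, depending on $n$ and $y$, such that $g=F\circ w$ satisfies*
$$E_yf(l_n)-E_\pi f(l_n)=(1+o(1))\sum_i\Delta g(y_i)-(1+o(1))\,k\,\Delta g(b).$$

*Proof.* For $s\in[0,1]$ let $E^s$ refer to independent coordinates, where $x_i$ has its $P_y$-law with probability $s$ and its $P_\pi$-law otherwise. Put
$$F_s(t)=E^sf(t+l_n),\qquad F_{s,i}(t)=E^sf(t+l_n-w(x_i)).$$
Differentiation of the product measure gives
$$\frac d{ds}E^sf(l_n)=\sum_i\Delta(F_{s,i}\circ w)(y_i)-h\sum_i\Delta(F_{s,i}\circ w)(b).$$
By independence, $F_s'(t)=E^sF_{s,i}'(t+w(x_i))$. So (4.3) places $F_s'/F_{s,i}'$ between the two numbers $E^s(1+|w(x_i)|/\varepsilon)^{\pm2}$. By (4.2) both tend to $1$, uniformly in $s$ and $i$.

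The integrand in (4.4) is nonnegative. Replacing $F_{s,i}$ by $F_s$ therefore changes each of the two sums by a factor $1+o(1)$. Integrate over $s$ and take $F=\int_0^1F_s\,ds$. ∎

The subtracted term is bounded. Indeed, $|F(w)-F(0)|\le C_\varepsilon\min(1,|z|)$, so
$$k\,\Delta g(b)=nE_0\big[z\,(F(w)-F(0))\big]\le C_\varepsilon D_n=O(1).$$
In Sections 5 and 6 we show that
$$\sum_i\Delta g(y_i)\ge(1-o(1))\,k\,\Delta g(b)-o(1).\tag{4.5}$$
Then Lemma 4.1 gives $\liminf E_yf(l_n)\ge Ef(\zeta^1)$. Since $f\le\mathbf 1_{(t_n,\infty)}+f(t_n)$,
$$\liminf P_y(l_n>t_n)\ge Ef(\zeta^1)-f(t^0).$$
As $\varepsilon\to0$, $f$ tends pointwise to $\mathbf 1_{(t^0,\infty)}$, and (4.1) follows.

### 4.2 The remaining assertions of Theorems 1 and 2

These follow from the critical case for $l_n$.

*The statistic $\tilde l_n$.* For $\tau<\infty$, replacing $R_1$ by $R_1(1-b^{-3})$ enlarges $V_n$ and multiplies $b$ and $h$ by $1+O(b^{-3})$. By stability the new problem is critical, with the same $\zeta^0,\zeta^1$. Apply the result to it.

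*Zero limit.* If $u_n\to0$ or $c_n\to0$, use the test $\psi\equiv\alpha$.

*Infinite limit.* Here $\beta_n^*\to0$. For $0<\rho\le1$ the alternative $\rho V_n$ has the admissible interval $\rho J$. Its extreme pair $(b(\rho),h(\rho))$ is continuous in $\rho$, and either $b(\rho)\le b_p$ or the pair equals $(\rho b,h)$. Thus shrinking does not decrease $\tau$.

For fixed $n$ the Bayesian error is continuous in $\rho$. It tends to $1-\alpha$ as $\rho\to0$, because $E_0z^2$ for the new pair is at most $2h^2\sinh^2(\rho^2b^2/2)$. Given $\eta\in(0,1-\alpha)$, we can therefore choose $\rho_n$ making this error equal to $\eta$. By (B1) and (B2), the problem $\rho_nV_n$ is critical along subsequences. By monotonicity its test (2.1) has error at most $\eta+o(1)$ on $V_n$. Hence $\beta_n(\alpha)\to0$.

## 5 Upper bounds for $\tau=\infty$

**Lemma 5.1.** *Every $v\in V_n$ satisfies $\sum_i(\cosh bv_i-1)\ge k(\cosh b^2-1)$.*

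The proof is in Section 8.

By (4.2) and (4.3), $g'=(1+o(1))F'(0)z'$ uniformly on $[0,L]$, and $0\le g'\le C_\varepsilon z'$ on $[L,\infty)$. We have $b=o(H_n)$ and $H_n^2\ge(2-o(1))\log n$. So for $\theta\le Q$,
$$\int_L^\infty z'(t)G_t(\theta)\,dt\le2\int_{4H_n}^\infty be^{bt}\Phi(2H_n-t)\,dt\le e^{-(2-o(1))H_n^2}=o(1/n).$$
Since $\Delta z(\theta)=h(\cosh b\theta-1)$, we obtain, uniformly on $[0,Q]$,
$$\Delta g(\theta)=(1+o(1))F'(0)\,h(\cosh b\theta-1)+o(1/n).$$
Here $y_i=|v_i|$, so Lemma 5.1 gives (4.5).

## 6 Upper bounds for $1<\tau<\infty$

**Lemma 6.1.** *Assume (3.2), and let $m=p+q$, $Q\ge b$ and $v\in V_n$. Let $\Psi$ be nondecreasing on $[0,\infty)$ and twice continuously differentiable on $[0,Q]$, with*
$$\Psi(0)=0,\qquad\Psi''\ge(m/b)\Psi'\ \text{ on }[0,Q].$$
*Put $\kappa=b\Psi'(b)/m$, and suppose that $\Psi(|v_i|)\ge\kappa|v_i/b|^m$ whenever $|v_i|>Q$. Then $\sum_i\Psi(|v_i|)\ge k\Psi(b)$.*

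The proof is in Section 8. We split the integral (4.4) at $L$.

*The range $t<L$.* Fix $\sigma$ with $1<\sigma<\min(\tau,2)$. Then $z(\sigma b)\sim\frac h2e^{(\sigma-1/2)b^2}\to0$, so
$$D_n\ge n\,z(\sigma b)^2\,\Phi(-\sigma b)=nh^2\exp\{(1-\tfrac12(2-\sigma)^2+o(1))b^2\}.$$
The left side is bounded, and $1-\frac12(2-\sigma)^2>\frac12$. Therefore
$$k\int_0^Lg'(t)G_t(b)\,dt\le C_\varepsilon k\,(z(L)-z(0))\le C_\varepsilon nh^2e^{b^2/2+b^{3/2}}\to0.\tag{6.1}$$
In particular $nh^2\to0$. Hence $\log n\le2\log(1/h)=O(b^2)$, and $\max|v_i|\le2H_n\le Cb$.

*The range $t\ge L$.* Differentiating in $\theta$, we find $G_t'(\theta)=2\varphi(t)e^{-\theta^2/2}\sinh t\theta$, and therefore
$$G_t''(\theta)\ge(t-\theta)\,G_t'(\theta).\tag{6.2}$$
Take $\Psi(\theta)=G_t(\min(\theta,Q))$ and $d=\sqrt b-1$. Then $\Psi''\ge d\,\Psi'$ on $[0,Q]$, where $Q=b+1$. Integration from $b$ to $b+1$ gives
$$\Psi(Q)\ge\Psi'(b)\,(e^d-1)/d\ge\kappa C^m$$
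for large $n$, uniformly in $t\ge L$. So Lemma 6.1 applies, and
$$\sum_iG_t(y_i)\ge k\,G_t(b)\qquad\text{for all }t\ge L .$$
Multiply by $g'(t)$, integrate over $t\ge L$ and use (6.1). This gives (4.5) and completes the proof of Theorems 1 and 2.

## 7 The maximum test: upper bounds and consistency

Let $\tau<\infty$ and $H=H_{n,\alpha}$. Fix $M>0$ and put $Q=H+M$. If $\max|v_i|>Q$, the error of $\psi_n^{\max}$ is at most $\Phi(-M)$.

Let $v\in V_n$ satisfy $\max|v_i|\le Q$. Then (3.2) gives $kb^p\le Q^{p-q}kb^q$, so $b\le Q$. Take
$$\Psi(\theta)=\log P_0(|x|\le H)-\log P_\theta(|x|\le H).$$
Then $\Psi'=G_H'/P_\theta(|x|\le H)\ge(1-e^{-2H\theta})\mu(\theta-H)$, and (6.2) gives
$$\Psi''\ge(H-\theta+\Psi')\,\Psi'.$$
The bracket is at least $1$ for $\theta\le H-1$. On $[H-1,Q]$ it is at least $\min_{[-1,M]}(\mu(t)-t)-o(1)$, and this minimum is positive. So for large $n$ the bracket exceeds $m/b$, and Lemma 6.1 yields
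$$E_v(1-\psi_n^{\max})=(1-\alpha)e^{-\sum_i\Psi(|v_i|)}\le(1-\alpha)e^{-k\Psi(b)}\le(1-\alpha)^{1-h}\Phi(H-b)^k .$$
Since $h\to0$ and $M$ is arbitrary,
$$\beta_n(\psi_n^{\max},V_n)\le(1-\alpha)\Phi(H-b)^k+o(1)\le e^{-\Lambda_n}+o(1).\tag{7.1}$$

Together with (3.5), this proves part 2 of Theorem 3. By Lemma 3.1 it also gives consistency whenever $\lambda_n\to\infty$. That covers case (ii). It covers (iii) because $\lambda_n\ge c_n$, by (8.1) below. It covers (i) when $k\to\infty$, because then $\lambda_n\sim k$.

Finally, let $\tau<1$ and $k=O(1)$. Then $b^{-2}\log n\to\tau-\frac12<\frac12$, so $H-b\to-\infty$. As $k\ge1$, the first bound in (7.1) tends to zero. Theorem 3 follows.

## 8 Proofs of Lemmas 3.1, 5.1 and 6.1

**Proof of Lemma 3.1.** By the definition of $T$,
$$k\varphi(t-b)=2n\varphi(t)\,e^{b(t-T)}.\tag{8.1}$$
Integration over $t\ge H$ gives $\Lambda_n\ge a_ne^{b(H-T)}$. If $\Lambda_n$ is bounded along a subsequence, then $H\le T+C/b$ there, and (3.1) gives $\lambda_n=O(\Lambda_n)$. This proves the first assertion.

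Let $\tau=1$ and $\lambda_n=O(1)$. By (8.1), $c_n=\lambda_n\mu(T-b)/\mu(T)\to0$. So $H<T\sim b$ for large $n$, and (3.3) gives $H\sim b$. For fixed $M>0$, split the following integral at $T-M/b$ and use (3.1):
$$0\le\Lambda_n-\lambda_n=\int_H^T2n\varphi(t)e^{b(t-T)}dt\le a_ne^{-M}+2n\Phi(-T+M/b)=a_ne^{-M}+o(1).$$
Now let $M\to\infty$. ∎

**Proof of Lemma 5.1.** Put $s_i=|v_i|/b$, $r=r(b)$ and $S(a)=\sum_{s_i>0}s_i^a$. The function $S$ is log-convex, and $S(p)\ge k$. We claim that $S(r)\ge k$. This is clear if $r=p$.

If $r>p$, then $b$ is the left end of $J$. Either $h=1$ and $S(0)\le k$, or $q<p$ and $S(q)\le k$. If $r<p$, then $b$ is the right end of $J$, so $q>p$ and $S(q)\le k$. In each case $p$ lies strictly between $r$ and an exponent at which $S\le k$, and log-convexity proves the claim. (For $r<p$ and $q=\infty$, all $s_i\le1$ and $S(r)\ge S(p)$ directly.)

The function $(\cosh b^2s-1)/(\cosh b^2-1)$ is a convex combination of powers of $s$. Its mean exponent is its derivative at $s=1$, which equals $r$. By Jensen's inequality the function is at least $s^r$. Sum over $s=s_i$. ∎

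**Proof of Lemma 6.1.** The function $e^{-m\theta/b}\Psi'(\theta)$ is nondecreasing on $[0,Q]$. Integration between $b$ and $bs\in[0,Q]$ gives
$$\Psi(bs)\ge\Psi(b)+\kappa(e^{m(s-1)}-1)\ge\Psi(b)+\kappa(s^m-1).\tag{8.2}$$
At $s=0$ this shows that $\kappa\ge\Psi(b)$. By the assumption on large coordinates, the outer inequality in (8.2) then holds at every $s_i=|v_i|/b$.

Put
$$B=\frac{m\kappa-p\Psi(b)}{p-q}\ge0,\qquad A=B+\Psi(b),\qquad\chi(t)=At^{p/m}-Bt^{q/m}.$$
Then $\chi(1)=\Psi(b)$ and $\chi'(1)=\kappa$. Because $m=p+q$,
$$t^2\chi''(t)=-\frac{pq}{m^2}\,\chi(t).$$
So $\chi$ is concave on the interval $\{t>0:\chi(t)\ge0\}$, which contains $1$. On that interval it lies below its tangent $\Psi(b)+\kappa(t-1)$. Elsewhere $\chi\le0$, while $\Psi\ge0$. By (8.2), $\Psi(|v_i|)\ge\chi(s_i^m)$ for all $i$, and hence
$$\sum_i\Psi(|v_i|)\ge A\sum_is_i^p-B\sum_is_i^q\ge(A-B)k=k\Psi(b).\qquad∎$$

## References

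Cai, T.T. and Wu, Y. (2014). *Optimal detection of sparse mixtures against a given null distribution.* IEEE Trans. Inform. Theory, 60; arXiv:1211.2265.

Ditzhaus, M. and Janssen, A. (2017). *Detectability of nonparametric signals: higher criticism versus likelihood ratio.* arXiv:1709.07264.

Ingster, Yu.I. (1993). *Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III.* Math. Methods Statist., 2, 85–114, 171–189, 249–268.

Ingster, Yu.I. (1996). *Minimax hypotheses testing for nondegenerate loss functions and extreme convex problems.* Zap. Nauchn. Sem. POMI, 228, 162–188.

Ingster, Yu.I. (1997). *Some problems of hypothesis testing leading to infinitely divisible distributions.* Math. Methods Statist., 6, no. 1.

[I] Ingster, Yu.I. (1998). *Minimax detection of a signal for $l_q^n$-balls with $l_p^n$-balls removed.* Preprint 386, Weierstrass Institute, Berlin.

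Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Suslina, I.A. (1996). *Extreme problems in minimax signal detection for $l_q$-ellipsoids with $l_p$-balls removed.* Zap. Nauchn. Sem. POMI, 228, 312–332.
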